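# Planning Power Flows Against Independent Bushfire Outages: A Fully Polynomial Linear Approximation for Radial Networks, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bushfire near a power network turns dispatch into a two-stage stochastic program with exponentially many outage scenarios. Xu et al. (2024) obtain a linear program (LP) by replacing the load shed after redispatch with a sum of nodal imbalances, and their LP is exponential in the bus degrees. We study how far it can be improved when components fail independently. For every radial network with line limits, we construct an LP that gives the expected load shed after optimal redispatch within a factor $1+\varepsilon$, for all plans at once. Its size is $\tilde O(n^2W^2/\varepsilon^2)$, where $n$ is the number of buses and $W$ is at most of the order of the total bit length of the outage probabilities. For nodal imbalances on any network of maximum degree $\Delta$, the size is $\tilde O(\Delta^2W/\varepsilon)$. We also prove unconditional worst-case lower bounds for LPs that are accurate for all plans. On stars, reweighted scenario sets must be exponentially large, and polynomial dependence on both $1/\varepsilon$ and $W$ is necessary. On series-parallel networks of maximum degree three under DC power flow, any finite approximation factor for the shedding after redispatch requires $2^{\Omega(\sqrt n)}$ inequalities.

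## 1. Introduction

A fire front can threaten many transmission lines in the same dispatch period, and generation must be scheduled before the operator knows which lines will survive. Xu et al. (2024) model the fire as a cellular automaton, learn its parameters online, and solve one LP in each period. They regard the redistribution of power after an outage as too complicated to model directly, so their LP charges for the imbalance that the scheduled flows leave at each bus. Their Proposition 1 then enumerates all outage patterns of the lines at each bus. Their regret is measured against this same LP, so it does not register the error of the nodal approximation.

This study concerns the LP and asks three questions:

- (i) Can the enumeration of outage patterns be avoided?
- (ii) Can a small LP account for the load that is shed after power is redistributed?
- (iii) Which accuracies and networks are beyond every small LP?

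The first question concerns the expected positive part of a weighted sum of independent variables. Evaluating such expectations exactly is #P-hard in general (Hanasusanto et al. 2016). For fixed weights, there are fully polynomial approximation schemes for the distribution of the sum (Štefankovič et al. 2012, Li and Shi 2014). In planning, however, the weights are decision variables. The convex bounds of Nemirovski and Shapiro (2006) allow this, but their error cannot be prescribed. Sampling schemes for two-stage programs depend polynomially on the ratio of recourse cost to first-stage cost (Shmoys and Swamy 2006). A small reweighted sample preserves expected absolute values to relative accuracy (Talagrand 1990), but this can fail for one-sided losses (Munteanu et al. 2018). Relative accuracy matters here because a good plan makes shedding rare.

The second question is harder. After redispatch, the shedding depends jointly on all outages, so the extensive form is exponential even when the degrees are bounded. We know of no earlier polynomial-size LP with relative error $\varepsilon$ for all plans, even on a star.

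Our construction adapts the capacity outage tables of reliability engineering (Billinton and Allan 1996). We fix the probabilities in a table and let its values be LP variables. Indexing by probability also appears in Štefankovič et al. (2012) and Chow et al. (2015). We shorten the tables with a deterministic, averaging version of the relative compactor that Cormode et al. (2023) designed for streaming quantiles. Its sorting step becomes linear through the relaxed sorting networks of Goemans (2015).

For the third question, we use the factorization method of Yannakakis (1991) and rank bounds of Braun et al. (2015) and Kothari et al. (2022). Subset-sum reductions show that DC line switching is NP-hard on cacti and series-parallel networks (Lehmann et al. 2014, Kocuk et al. 2016). Switching asks whether some set of lines is feasible. Zero expected shedding requires every possible set to be feasible, which calls for a different network.

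Our contributions, all for independent outages, are the following.

- (i) *A fully polynomial LP.* We approximate the expected shedding after redispatch on radial networks, and the nodal objective on all networks, within a factor $1+\varepsilon$ (Theorem 1).
- (ii) *Limits on its size.* Already on stars, scenario selection needs exponential size, and no LP has subpolynomial dependence on $1/\varepsilon$ or $W$ while remaining polynomial in the other parameters (Theorem 2).
- (iii) *Limits on the topology.* The result for redispatch fails at treewidth two, for every finite approximation factor (Theorem 3).

Section 2 sets up the model. Sections 3 and 4 give the construction and the lower bounds. Section 5 shows on four buses what the nodal approximation can cost, and Section 6 concludes. The proofs are in the Electronic Companion.

## 2. Problem Formulation

### 2.1. Outages caused by the fire

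We consider one period and condition on the current fire. A *component* $e$ is a bus or a line. Let $\varphi_e=1$ if it works in the next period and $\varphi_e=0$ otherwise, and write $P_e^\sigma=\Pr(\varphi_e=\sigma)$.

**Assumption 1.** The variables $\varphi_e$ are independent.

We make this assumption throughout. The product formula in Proposition 1 of Xu et al. (2024) also treats components as independent. In their fire model, call a cell *exposed* if it burns or has a burning neighbor. Only exposed cells can burn in the next period, and they do so independently. Assumption 1 therefore holds whenever no exposed cell affects two components.

Let $\underline P_e$ be the smallest positive number among $P_e^0$ and $P_e^1$, and define
$$W_e=1+\log_2(1/\underline P_e),\qquad W=\sum_eW_e .$$
For rational data, $W$ is at most of the order of the input length. If the spread and containment probabilities lie in $[\eta,1-\eta]$ and $\nu_e$ exposed cells affect $e$, then $W_e\le1+8\nu_e\log_2(1/\eta)$.

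### 2.2. Load shedding

Bus $i$ has load $L_i\ge0$ and generation capacity $U_i^{\rm P}\ge0$. Line $ij$ has susceptance $Y_{ij}>0$ and capacity $U_{ij}$. A *plan* is a vector $\alpha\in\mathcal A=\prod_i[0,U_i^{\rm P}]$ of scheduled outputs, including any reserve. After the outages, the operator may curtail generation and shed load. The least possible shedding is
$$
\begin{aligned}
\mathrm{LS}(\alpha,\varphi)=\min\ &\textstyle\sum_i s_i\\
\text{s.t. }\ &\textstyle g_i+s_i+\sum_j\beta_{ji}=\varphi_iL_i,\\
&0\le g_i\le\varphi_i\alpha_i,\qquad 0\le s_i\le\varphi_iL_i,\\
&\beta_{ij}=\varphi_{ij}Y_{ij}(\theta_i-\theta_j),\qquad|\beta_{ij}|\le U_{ij}.
\end{aligned}\tag{1}
$$
Put $f(\alpha)=\mathbf E[\mathrm{LS}(\alpha,\varphi)]$. With nonnegative unit costs, the planning objective is
$$J(\alpha)=\sum_iC_i^{\rm P}\alpha_i+C^{\rm S}f(\alpha).$$
The LP of Xu et al. (2024) fixes the flows $\beta$ in advance and replaces $f$ by
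$$f_{\rm nod}(\alpha,\beta)=\sum_iP_i^1\,\mathbf E\Big(L_i-\alpha_i-\sum_j\varphi_{ji}\beta_{ji}\Big)_+,$$
where $x_+=\max\{x,0\}$.

### 2.3. Linear formulations

A *$\Gamma$-formulation* of $f$ is an LP in $\alpha\in\mathcal A$ and auxiliary variables whose minimum $\hat f(\alpha)$ for fixed $\alpha$ satisfies
$$f(\alpha)\le\hat f(\alpha)\le\Gamma f(\alpha)\qquad\text{for all }\alpha\in\mathcal A.\tag{2}$$
Its *size* is its number of inequalities, including those defining $\mathcal A$. The definition for $f_{\rm nod}$ is the same, with $(\alpha,\beta)$ in place of $\alpha$.

Because (2) holds for all plans, a formulation can be combined with any costs, commitment variables, or scheduling constraints. It can also enforce a cap on expected shedding.

## 3. A Fully Polynomial Formulation

### 3.1. Outage tables

Fix an integer $B\ge2$, and let $\rho=1+1/B$ and $D=1+\lceil\log_2B\rceil$. Truncate each $P_e^\sigma$ to $D$ significant binary digits. The result $\tilde P_e^\sigma$ is the sum of a set $\Omega_e^\sigma$ of at most $D$ powers of two, which is empty if $P_e^\sigma=0$. Each member of $\Omega_e^\sigma$ exceeds $2^{-D}P_e^\sigma$, and
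$$\tilde P_e^\sigma\le P_e^\sigma\le\rho\tilde P_e^\sigma.\tag{3}$$

A *table* $\mathsf T$ consists of a *cost* $c\ge0$ and rows $(m_r,x_r)$. The *masses* $m_r$ are fixed powers of two with total $M\le1$. The cost and the *values* $x_r$ are affine in the LP variables. Define
$$\Phi_{\mathsf T}(t)=c+\sum_rm_r(x_r+t)_+ .$$
For a subtree of the network, this function will approximate the expected shedding when an extra demand $t$ is placed at its root.

We use three operations.

**Product.** The table $\mathsf T\otimes\mathsf T'$ has cost $M'c+Mc'$ and a row $(m_rm'_{r'},\,x_r+x'_{r'})$ for each pair of rows.

**Line.** For a line $e$, consider each row $(m,x)$ of $\mathsf T$, each $\sigma\in\{0,1\}$, and each $\omega\in\Omega_e^\sigma$. Introduce variables $z,s$ with
$$|z|\le\sigma U_e,\qquad s\ge0,\qquad s\ge x-z .$$
The table $\mathrm{Line}_e(\mathsf T)$ has the rows $(\omega m,z)$ and cost $(\tilde P_e^0+\tilde P_e^1)c+\sum\omega ms$.

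**Compress.** Process the powers of two in increasing order. If at least $B+2$ current rows have mass $m$, do the following.

1. Pass their values through a sorting network. Each comparator with inputs $u,v$ has new output variables $u',v'$, subject to $u'\ge u$, $u'\ge v$, and $u'+v'=u+v$.
2. Constrain the final outputs to satisfy $z_1\ge z_2\ge\cdots$.
3. Retain the first $B$ or $B+1$ outputs as rows of mass $m$, so that an even number remain. Split the rest into consecutive pairs. Replace each pair by one row of mass $2m$ whose value is their average.

Compression preserves the cost and the total mass. It leaves at most $B+1$ rows of each mass.

### 3.2. The algorithm and its guarantee

> **Algorithm 1. Formulation for a radial network**
>
> **Input:** a tree on $n$ buses, its outage probabilities, and $\varepsilon\in(0,1]$.
>
> 1. Set $B=\lceil6n/\varepsilon\rceil$ and choose a root.
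> 2. For each bus $i$, let $\mathsf T_i$ have cost zero and rows $(\omega,\sigma(L_i-\alpha_i))$ for $\sigma\in\{0,1\}$ and $\omega\in\Omega_i^\sigma$.
> 3. Visit the buses from the leaves upward. At bus $i$, for each child $j$, set
> $$\mathsf T_i\leftarrow\mathrm{Compress}\big(\mathsf T_i\otimes\mathrm{Line}_{ij}(\mathsf T_j)\big).$$
> 4. For each row of the root table, add a variable $y_r$ with $y_r\ge0$ and $y_r\ge x_r$.
>
> **Output:** all constraints generated, and the objective $(1+\varepsilon)(c+\sum_rm_ry_r)$ of the root table.

**Theorem 1.** *Let Assumption 1 hold and $0<\varepsilon\le1$.*

*(a) For every radial network, Algorithm 1 gives a $(1+\varepsilon)$-formulation of $f$ of size*
$$O\big(n^2W^2\varepsilon^{-2}\log^5(2W/\varepsilon)\big).$$

*(b) For every network of maximum degree $\Delta\ge1$, the function $f_{\rm nod}$ has a $(1+\varepsilon)$-formulation of size*
$$O\big(\Delta^2W\varepsilon^{-1}\log^4(2W/\varepsilon)\big).$$

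*For rational data, both can be constructed deterministically in time polynomial in the input length and $1/\varepsilon$.*

*Remark.* The sizes do not depend on loads, capacities, or costs. Part (b) improves on enumeration only at large degrees. Part (a) removes an exponential that is present even on a path. The bounds are asymptotic, and we do not claim that these LPs are faster on small systems.

**Corollary 1.** *Consider a radial network with rational data under Assumption 1, with the plans restricted to a given nonempty rational polytope in $\mathcal A$. One LP of polynomial size gives a plan $\hat\alpha$ with $J(\hat\alpha)\le(1+\varepsilon)\min J$. If that LP is built from estimates $\hat P_e^1$, then*
$$J(\hat\alpha)-\min J\le C^{\rm S}\Big(\sum_iL_i\Big)\Big(\varepsilon+2\sum_e|\hat P_e^1-P_e^1|\Big).$$

The last bound is the counterpart, for shedding after redispatch, of Theorem 1 of Xu et al. (2024). With $\varepsilon=1/T$, the approximation contributes at most $C^{\rm S}\sum_iL_i$ to the regret bound over $T$ periods.

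## 4. Lower Bounds

In the networks below, only designated lines can fail. These distributions occur in the fire model of Xu et al. (2024). Give each designated line a right-angle corner far from the other components, and place one burning cell diagonally outside it. The corner is then the line's only exposed cell, so the line fails with the spread probability of that area. Theorem 2(c) uses a separate area for each line. The other constructions need only one area.

### 4.1. Star networks

Our stars have a hub $0$ with load $L$, and generators at leaves $1,\dots,d$. The line limits never bind. If $S$ is the set of failed lines, the shedding is
$$\big(\ell_\alpha(S)\big)_+,\qquad \ell_\alpha(S)=L-\alpha_0-\sum_{j\in\{1,\dots,d\}\setminus S}\alpha_j.\tag{4}$$
Here $f_{\rm nod}=f$ when $\beta_{j0}=\alpha_j$, so the following bounds apply to both objectives.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ such that the following hold.*

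*(a) For every $d$, there is a star with $d$ lines, each failing with probability $1/2$, on which any function $\hat f(\alpha)=\sum_{S\in\mathcal K}\mu_S(\ell_\alpha(S))_+$ with $\mu_S\ge0$ that satisfies (2) has $|\mathcal K|\ge(3/2)^d/\Gamma$.*

*(b) For every sufficiently small $\varepsilon>0$, there is a star with $n\le W\le\log^{C_0}(1/\varepsilon)$ on which every $(1+\varepsilon)$-formulation has size at least $\varepsilon^{-c_0}$.*

*(c) There are stars with arbitrarily large $W$ and $n\le\log^{C_0}W$ on which every $2$-formulation has size at least $W^{c_0}$.*

*Remark.* Part (a) covers sample averages, importance sampling, and scenario reduction. Parts (b) and (c) show that the polynomial dependences in Theorem 1 are necessary. They do not determine the best exponents.

### 4.2. Series-parallel networks

**Theorem 3.** *For every $k\ge2$, there is a series-parallel network with $n=6k^2+4$ buses, maximum degree three, outage probabilities in $\{0,1/2\}$, and data of polynomial bit length, such that every $\Gamma$-formulation of $f$ with $\Gamma<\infty$ has size $2^{\Omega(\sqrt n)}$. Moreover, deciding whether $f(\alpha)>0$ for a given plan is NP-hard on series-parallel networks of maximum degree three.*

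*Remark.* These networks are planar, have $W=O(n)$, and stay connected in every scenario. Their susceptances and capacities span an exponentially large range. The theorem concerns relative error and does not exclude additive approximations.

## 5. Case Study: A Four-Bus Feeder

Two generators of capacity one are joined to a junction by separate lines, each failing with probability $q\in(0,1/2]$. A safe line joins the junction to a unit load, which is the reference bus. All line capacities are two. Let $C^{\rm S}=1$ and $C_1^{\rm P}=C_2^{\rm P}=q^2$.

With $a=\alpha_1+\alpha_2$, the flow constraints of Xu et al. (2024) give the scheduled flows $\alpha_1$, $\alpha_2$, and $a$. Hence
$$f_{\rm nod}=qa+(1-a)_+ .$$
Since $q+q^2<1$, every optimum of their LP has $a=1$. Such a plan has $J=q+q^2$, whereas the plan $(1,1)$ has $J=3q^2$.

The nodal objective charges the junction for lost power even when the other generator replaces it, so it buys no reserve. Its plan costs more than $1/(3q)$ times the optimum, although all probabilities are known. Corollary 1 guarantees the factor $1+\varepsilon$ on this feeder.

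## 6. Conclusions

Under independent outages, planning on a radial network needs neither the nodal approximation nor the enumeration of scenarios. One LP of fully polynomial size accounts for redispatch to any prescribed relative accuracy. No such LP exists for all series-parallel networks.

The best exponents of $W$ and $1/\varepsilon$ remain open. Our construction also leaves out correlated outages, which arise when one exposed cell threatens several components.

---

# Electronic Companion

## Appendix A. Technical Proofs

For a vector $v$ and an index set $S$, write $v(S)=\sum_{j\in S}v_j$.

### A.1. Proof of Theorem 1

Let $[x]_u$ be the point of $[-u,u]$ nearest to $x$. The convex function $z\mapsto(x-z)_++(z+t)_+$ attains its minimum over $\mathbb R$ at both $z=x$ and $z=-t$. Projecting either point onto $[-u,u]$ gives a constrained minimizer. Therefore
$$
\begin{aligned}
\min_{|z|\le u}\big\{(x-z)_++(z+t)_+\big\}&=(x-u)_++([x]_u+t)_+\\
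&=(t-u)_++(x+[t]_u)_+ .
\end{aligned}\tag{EC.1}
$$

Fix a plan $\alpha$. The *canonical assignment* of the auxiliary variables takes $z=[x]_{\sigma U_e}$ and $s=(x-\sigma U_e)_+$ in every Line operation, and lets every comparator output the maximum and minimum of its inputs. This assignment is feasible.

**Step 1. Solving one scenario.** Fix $\varphi$, and put $a_i=\varphi_i(L_i-\alpha_i)$ and $u_e=\varphi_eU_e$. We claim that
$$\mathrm{LS}(\alpha,\varphi)=\min\Big\{\sum_i\Big(a_i-\sum_j\beta_{ji}\Big)_+:\ \beta_{ij}=-\beta_{ji},\ |\beta_{ij}|\le u_{ij}\Big\}.\tag{EC.2}$$

On a tree, every flow on the working lines is induced by some angles. Thus (1) equals the total working load minus a maximum flow. By the max-flow min-cut theorem, it equals $\max_A\{a(A)-u(\delta A)\}$, where $\delta A$ is the set of lines leaving the bus set $A$. Summing over $i\in A$ shows that the right side of (EC.2) is at least $a(A)-u(\delta A)$. It is also at most $\mathrm{LS}$, because every solution of (1) has $s_i\ge(a_i-\sum_j\beta_{ji})_+$. This proves the claim.

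Now restrict (EC.2) to bus $i$ and the child subtrees attached to it so far, and add $t$ to $a_i$. We show that the minimum has the form $c_i+(x_i+t)_+$. Initially $(c_i,x_i)=(0,a_i)$. Attaching child $j$ and sending it a flow $z$ gives
$$c_i+c_j+\min_{|z|\le u_{ij}}\big\{(x_j-z)_++(z+x_i+t)_+\big\}.$$
By (EC.1), the form is preserved under the update
$$c_i\leftarrow c_i+c_j+(x_j-u_{ij})_+,\qquad x_i\leftarrow x_i+[x_j]_{u_{ij}}.\tag{EC.3}$$

Run Algorithm 1 with the canonical assignment and without compression, and call the resulting tables *reference tables*. Line and Product carry out (EC.3) in every scenario, with weight $\prod_e\tilde P_e^{\varphi_e}$ over the components involved. The reference table $\mathsf T^*$ at the root therefore satisfies
$$\Phi_{\mathsf T^*}(0)=\tilde f(\alpha):=\sum_\varphi\Big(\prod_e\tilde P_e^{\varphi_e}\Big)\mathrm{LS}(\alpha,\varphi).$$
There are $2n-1$ components, so (3) gives $\rho^{-2n}f\le\tilde f\le f$.

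**Step 2. Monotonicity of Product and Line.** Expanding the product gives
$$\Phi_{\mathsf T\otimes\mathsf T'}(t)=Mc'+\sum_{r'}m'_{r'}\Phi_{\mathsf T}(t+x'_{r'}).\tag{EC.4}$$
By (EC.1), every feasible assignment satisfies
$$\Phi_{\mathrm{Line}_e(\mathsf T)}(t)\ge\sum_{\sigma=0}^1\tilde P_e^\sigma\Big\{\Phi_{\mathsf T}\big([t]_{\sigma U_e}\big)+M(t-\sigma U_e)_+\Big\}.\tag{EC.5}$$
The canonical choice of $z,s$ gives equality for all $t$ at once.

Both right sides are nonnegative combinations of values of $\Phi_{\mathsf T}$, plus a nonnegative term that depends on $\mathsf T$ only through $M$. Suppose that $\mathsf T_1$ and $\mathsf T_2$ have equal total mass and that $\Phi_{\mathsf T_1}\ge\gamma\Phi_{\mathsf T_2}$ pointwise, where $0<\gamma\le1$. Then the same inequality holds after both tables are multiplied by a common table. It also holds after any feasible Line operation on $\mathsf T_1$ and the canonical one on $\mathsf T_2$.

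**Step 3. Bounding the error of compression.** Fix $t$ and any feasible assignment. A relaxed comparator keeps the sum of two values of equal mass, and both of its inputs lie between its outputs. By convexity, it cannot decrease $\Phi(t)$.

Averaging a pair $z\ge z'$ of mass $m$ decreases $\Phi(t)$ by
$$m\big\{(z+t)_++(z'+t)_+-(z+z'+2t)_+\big\}\ge0 .$$
This is zero unless $z+t>0>z'+t$, and in that case it is at most $m(z+t)$. The outputs are ordered, so at most one pair of each mass is of this kind. If there is such a pair, each of the at least $B$ retained rows of that mass contributes at least $m(z+t)$.

Hence the loss at each mass is at most $1/B$ times the contribution of the rows retained there. Retained rows are never changed again during this compression. Summing over the masses and using $c\ge0$ gives $\Phi_{\rm out}\ge\Phi_{\rm in}-\Phi_{\rm out}/B$, that is,
$$\Phi_{\rm out}\ge\rho^{-1}\Phi_{\rm in}.$$
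In the canonical assignment the comparators only permute values, so $\Phi_{\rm out}\le\Phi_{\rm in}$.

**Step 4. Combining the errors.** Every table $\mathsf T$ has the same total mass as its reference table $\mathsf T^*$. Suppose that $p$ compressions were used to build it. Induction with Steps 2 and 3, replacing one factor of a product at a time, gives $\Phi_{\mathsf T}\ge\rho^{-p}\Phi_{\mathsf T^*}$ for every feasible assignment. The same induction with $\gamma=1$ gives $\Phi_{\mathsf T}\le\Phi_{\mathsf T^*}$ for the canonical assignment.

At the root, $p=n-1$. Minimizing over the auxiliary variables yields
$$\rho^{-3n}f(\alpha)\le\min\Phi_{\rm root}(0)\le f(\alpha).$$
Since $\rho^{3n}\le e^{\varepsilon/2}\le1+\varepsilon$, the output satisfies (2).

**Step 5. Counting the constraints.** In a table involving the component set $A$, all masses lie between $2^{-DW(A)}$ and $1$. A compressed table therefore has $O(BDW(A))$ rows, and so does an initial bus table. Line multiplies the number of rows by at most $2D$. The product joining disjoint sets $A$ and $A'$ thus has $O(B^2D^3W(A)W(A'))$ rows. Any two components are joined in at most one product, so $\sum W(A)W(A')\le W^2$.

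Compressing $N$ rows creates at most $N$ new rows, since each averaging reduces the row count by one. The sorting networks of Batcher (1968) then use $O(N\log^2N)$ comparators in total. As $n\le W$, the size bound follows. The coefficients are input data, constants, and sums or products of masses with $O(DW)$ bits, apart from the factor $1+\varepsilon$. The construction therefore takes polynomial time.

**Step 6. Treating the nodal objective.** Take $B=\lceil6\Delta/\varepsilon\rceil$. At bus $i$, start from cost zero and the single row $(1,L_i-\alpha_i)$. For each incident line $e=ji$, multiply by the table with cost zero and rows $(\omega,-\sigma\beta_{ji})$, for $\sigma\in\{0,1\}$ and $\omega\in\Omega_e^\sigma$, and then compress. Minimize $(1+\varepsilon)\sum_iP_i^1\Phi_{\mathsf T_i}(0)$, linearized as in Algorithm 1.

By (3) and Steps 2–4, each bus loses a factor of at most $\rho^{2\Delta}\le1+\varepsilon$. If $A_i$ is its set of lines, each of its at most $\Delta$ products has $O(BD^2W(A_i))$ rows. Since $\sum_iW(A_i)\le2W$, part (b) follows. ∎

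### A.2. Proof of Corollary 1

Minimize $\sum_iC_i^{\rm P}\alpha_i+C^{\rm S}\hat f(\alpha)$ over the polytope. For an optimal plan $\alpha^*$, (2) gives
$$J(\hat\alpha)\le J(\alpha^*)+\varepsilon C^{\rm S}f(\alpha^*).$$
This proves the first claim.

The true and estimated outage laws have total variation distance at most $\sum_e|\hat P_e^1-P_e^1|$, and $0\le\mathrm{LS}\le\sum_iL_i$. Apply the displayed inequality under the estimated law. Changing the law once at $\hat\alpha$ and once at the true optimum proves the second claim. ∎

### A.3. Tools for the lower bounds

The *nonnegative rank* $\operatorname{rank}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it. For $\phi:\{\pm1\}^k\to\mathbb R$, let $\deg\phi$ be its multilinear degree. Let $\deg_+\phi$ be the least $r$ such that $\phi$ is a sum of nonnegative functions of at most $r$ coordinates each, or $\infty$ if there is no such $r$.

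We use three published results.

**Fact 1** (Braun et al. 2015). A nonnegative matrix indexed by $x,y\in\{0,1\}^k$, with entry $2$ when $x\cdot y=0$ and entry $1$ when $x\cdot y=1$, has nonnegative rank $2^{\Omega(k)}$.

**Fact 2** (Kothari et al. 2022, Theorem 1.7). There are constants $c_1,C_1>0$ with the following property. For every power of two $N\ge k^{C_1}$, there is a map $G:\{0,\dots,N-1\}^2\to\{\pm1\}$ such that every $\phi:\{\pm1\}^k\to\mathbb R_{\ge0}$ with mean $\mu>0$ satisfies
$$\operatorname{rank}_+\big[\phi(G(x_1,y_1),\dots,G(x_k,y_k))\big]_{x,y}\ge N^{c_1(\deg_+(\phi+\mu/k)-8\deg\phi)}.$$

**Fact 3** (Grigoriev 2001, Schoenebeck 2008). There are constants $\kappa\in\mathbb N$ and $c_2>0$ such that, for all large $k$, some system of $\kappa k$ parity equations, each on three of $k$ variables, has the following properties. The number $V$ of violated equations is always at least $\kappa k/4$, and $\deg_+(V-\delta)\ge c_2k$ for every $\delta>0$.

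The last property is the Sherali–Adams lower bound in dual form; see Kothari et al. (2022, Fact 3.2).

The next lemma is the factorization argument of Yannakakis (1991).

**Lemma EC.1.** *Let a formulation have size $s$, and put $E=\{(\alpha,\tau):\alpha\in\mathcal A,\ \hat f(\alpha)\le\tau\}$. Let $Z$ be either $E$ or its section at $\tau=0$. If the affine functions $\lambda_x$ are nonnegative on $Z$ and the points $p^y$ lie in $Z$, then $\operatorname{rank}_+[\lambda_x(p^y)]\le s+2$.*

*Proof.* The set $Z$ is the projection of a nonempty polyhedron with $s+1$ inequalities. By Farkas' lemma, each $\lambda_x$ equals, on this polyhedron, a nonnegative constant plus a nonnegative combination of the slacks. Evaluating at a preimage of each $p^y$ gives the factorization. ∎

We also need a subset-sum encoding of the kind used by Pokutta and Van Vyve (2013) and Avis and Tiwary (2015). Let $N\ge2$. Let $\mathcal I$ be a family of nonempty subsets of $\{1,\dots,k\}$ of size at most three that contains all singletons. An *item* is a pair $(I,u)$ with $I\in\mathcal I$ and $u\in\{0,\dots,N-1\}^I$. Number the items $1,\dots,d$. For $x\in\{0,\dots,N-1\}^k$, put
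$$S_x=\{(I,x_I):I\in\mathcal I\}.$$
Any function $F(x)=\sum_IF_I(x_I)$ can then be written as $h(S_x)$, where $h_{(I,u)}=F_I(u)$.

**Lemma EC.2.** *There are positive integers $w_1,\dots,w_d,b$ such that $w(S)=b$ exactly when $S=S_x$ for some $x$. With $\bar w=\sum_jw_j$, they satisfy $2^k\le b\le\bar w\le(dN)^{4|\mathcal I|+2}$.*

*Proof.* The indicators of the sets $S_x$ are exactly the binary solutions $\chi$ of
$$\sum_u\chi_{(I,u)}=1\quad(I\in\mathcal I),\qquad\sum_uu_i\,\chi_{(I,u)}-\sum_vv\,\chi_{(\{i\},v)}=0\quad(i\in I\in\mathcal I,\ |I|\ge2).$$
Append $\sum_j\chi_j=|\mathcal I|$ as the last equation. There are now between $k+1$ and $4|\mathcal I|+1$ equations. Put $Q=dN$, multiply the equations by $1,Q,Q^2,\dots$ in order, and add them to obtain $w\cdot\chi=b$.

Every coefficient, and every residual at a binary point, is an integer of absolute value at most $Q-1$. A base-$Q$ sum of such integers has the sign of its last nonzero term. Hence all weights are positive, and $w\cdot\chi=b$ forces every residual to vanish. The right sides are nonnegative, so $b\ge Q^k$. Finally, each weight is at most $Q^{4|\mathcal I|+1}$. ∎

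### A.4. Proof of Theorem 2

**Step 1. Counting scenarios.** For part (a), take $L=1$, no generation at the hub, and unit capacities. Let $\alpha$ be the indicator of $A\subseteq\{1,\dots,d\}$. The shedding is one if $A\subseteq S$ and zero otherwise. Thus (2) reads
$$2^{-|A|}\le\sum_{S\in\mathcal K:\,S\supseteq A}\mu_S\le\Gamma2^{-|A|}.$$
Taking $A=S$ gives $2^{|S|}\mu_S\le\Gamma$. Summing the left inequality over all $A$ gives
$$(3/2)^d\le\sum_{S\in\mathcal K}2^{|S|}\mu_S\le\Gamma|\mathcal K| .$$

**Step 2. Choosing a matrix of large rank.** For large $k$, take $V$ from Fact 3, and take the smallest admissible $N$ and its map $G$ from Fact 2. Define
$$F_y(x)=V\big(G(x_1,y_1),\dots,G(x_k,y_k)\big)-\kappa k/4\ge0 .$$
The function $\phi=V-\kappa k/4+1$ has degree at most three and mean $\mu=\kappa k/4+1$. For large $k$, we have $\phi+\mu/k=V-\delta$ with $\delta>0$. Facts 2 and 3 give
$$\operatorname{rank}_+[F_y(x)+1]\ge k^{\Omega(k)}.\tag{EC.6}$$

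Let $\mathcal I$ consist of the singletons and the variable sets of the equations. Then $|\mathcal I|=O(k)$ and $d=k^{O(1)}$. We can write $F_y(x)=h^y(S_x)$ with $|h_j^y|=O(k)$. Lemma EC.2 gives weights with $\bar w\le k^{O(k)}$.

**Step 3. Embedding the matrix in a star.** Choose an integer $R=k^{O(1)}$ that exceeds $\sum_j|h_j^y|$ for every $y$. Put $L=R(\bar w+1)$, and let all generation and line capacities be $2L$. Define plans
$$\alpha_j^y=Rw_j-h_j^y\quad(1\le j\le d),\qquad\alpha_0^y=R(b+1)+\sum_jh_j^y .$$
They lie in $\mathcal A$, and (4) gives
$$\ell_{\alpha^y}(S)=R(w(S)-b)-h^y(S).$$
This is positive if $w(S)>b$ and negative if $w(S)<b$. At $S=S_x$, it equals $-F_y(x)\le0$.

Suppose that all sets $S_x$ have the same probability $\pi>0$, and that
$$(\Gamma-1)\,L\,\Pr(w(S)>b)\le\pi.\tag{EC.7}$$
Since $f(\alpha^y)\le L\Pr(w(S)>b)$, the point $p^y=(\alpha^y,f(\alpha^y)+\pi)$ lies in $E$ for every $\Gamma$-formulation. Define
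$$\lambda_x(\alpha,\tau)=\tau-\sum_{S:\,w(S)>b}\Pr(S)\,\ell_\alpha(S)-\pi\,\ell_\alpha(S_x).$$
The subtracted terms sum to at most $f(\alpha)$, so $\lambda_x\ge0$ on $E$. Also $\lambda_x(p^y)=\pi(F_y(x)+1)$. By Lemma EC.1 and (EC.6), the formulation has size at least $k^{\Omega(k)}$.

**Step 4. Choosing the probabilities.** For part (b), let every line fail with probability $1/d$. Then $W=k^{O(1)}$ and
$$\pi=d^{-|\mathcal I|}(1-1/d)^{d-|\mathcal I|}\ge d^{-|\mathcal I|}/4 .$$
Thus there is a constant $C_2$ such that (EC.7) holds with $\Gamma=1+\varepsilon$ whenever $\varepsilon\le k^{-C_2k}$. Given a small $\varepsilon$, take the largest such $k$. Then $k\log k=\Theta(\log(1/\varepsilon))$, which proves (b).

For part (c), put $K=d+\lceil\log_2L\rceil$, and let line $j$ fail with probability $1/(1+2^{Kw_j})$. Then $\Pr(S)$ is proportional to $2^{-Kw(S)}$. All sets $S_x$ have the same probability $\pi$, and
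$$\Pr(w(S)>b)\le2^{d-K}\pi\le\pi/L .$$
So (EC.7) holds with $\Gamma=2$. Here $2^k\le W\le k^{O(k)}$ and $n=k^{O(1)}$, which proves (c). ∎

### A.5. Proof of Theorem 3

**Step 1. Constructing the network.** Take positive integers $w_1,\dots,w_d$ and $b\le\bar w$, and a load $L>0$. Put
$$R=2\bar w(L+1)+8d,\qquad K=4dR\bar w .$$
The buses are $u_0,\dots,u_d$, $v_0,\dots,v_d$, $1,\dots,d$, and two further buses $o$ and $r$. The lines, for $1\le j\le d$, are as follows.

| Lines | Susceptance | Capacity |
|---|---|---|
| Rails $u_{j-1}u_j$ and $v_{j-1}v_j$ | $K$ | $R$ |
| Rung $j$, consisting of $u_jj$ and $jv_j$ | $2w_j$ each | $R$ |
| $u_0o$, $or$, and $rv_0$ | $b$ | $R$ |
| $ov_0$ | $b$ | $1$ |

The rails and rungs form a ladder. The whole network is series-parallel with terminals $u_0,v_0$. It has $3d+4$ buses and maximum degree three.

Bus $v_0$ has load $L$. Each of $u_0$ and $r$ has load $R$ and generation capacity $2R$. Each bus $j$ has generation capacity $8$. There are no other loads or generators. Each line $jv_j$ fails with probability $1/2$, and nothing else fails. In this proof, $S$ is the set of indices whose lines $jv_j$ *work*.

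**Step 2. Computing the power delivered to $v_0$.** Set $\theta_{v_0}=0$ and $\theta_{u_0}=\vartheta$, and let $z=b\theta_o$ be the flow from $o$ to $v_0$. Balance at $o$ gives $\theta_r=3\theta_o-\vartheta$. The lines $ov_0$ and $rv_0$ therefore deliver $4z-b\vartheta$ together.

For $j\in S$, balance at bus $j$ shows that its rung delivers $w_j(\theta_{u_j}-\theta_{v_j})+g_j/2$ to $v_j$. The other rungs deliver nothing, and all of this power passes on to $v_0$. If the rails respect their limits, then $|\theta_{u_j}-\theta_{v_j}-\vartheta|\le2dR/K$. The total power $\Pi$ delivered to $v_0$ consequently satisfies
$$\Big|\Pi-4z-(w(S)-b)\vartheta-\tfrac12g(S)\Big|\le\tfrac12.\tag{EC.8}$$
Since $z\le1$ and $g\le\alpha$, zero shedding in a scenario with $w(S)=b$ requires
$$L\le\tfrac92+\tfrac12\alpha(S).\tag{EC.9}$$

**Step 3. Serving all loads.** Suppose that $\alpha_{u_0}=\alpha_r=2R$. These two buses can then supply any net injection in $[-R,R]$ without shedding. We claim that a scenario has zero shedding if
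$$w(S)\ne b\qquad\text{or}\qquad L\le\tfrac72+\tfrac12\alpha(S).\tag{EC.10}$$

Any choice of $\vartheta$, $z$, and $g_1,\dots,g_d$ determines the remaining angles through the balance equations at the buses other than $u_0,v_0,r$. We consider two cases.

- If $w(S)\ne b$, take $z=0$, all $g_j=0$, and $\vartheta=(L+1)\operatorname{sign}(w(S)-b)$. By the maximum principle, all ladder angles lie between $0$ and $\vartheta$. Rung $j$ thus carries at most $w_j(L+1)$, and each rail carries at most $\bar w(L+1)$. The lines $u_0o$, $or$, and $rv_0$ each carry $b(L+1)$. The net injections at $u_0$ and $r$ have magnitude at most $2\bar w(L+1)$.

- If $w(S)=b$, take $\vartheta=0$, $z=1$, and all $g_j=\alpha_j$. The ladder angles are nonnegative, so its two terminals only absorb power. The flow is acyclic, and hence each ladder line carries at most $8d$. The other lines carry at most $3$. The net injection at $r$ is $5$, and that at $u_0$ has magnitude at most $8d+1$.

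In both cases all limits hold, and (EC.8) gives $\Pi\ge L$. Multiply all angles and net injections by $L/\Pi\le1$. This serves every load exactly and proves the claim.

**Step 4. Bounding the size.** Apply Lemma EC.2 with $N=2$ and with $\mathcal I$ consisting of all singletons and pairs. Then $d=2k^2$ and $n=6k^2+4$. Take $L=2|\mathcal I|+7/2$. All data have $O(k^2\log k)$ bits.

For $x,y\in\{0,1\}^k$,
$$(1-x\cdot y)^2=1-\sum_ix_iy_i+2\sum_{i<j}x_ix_jy_iy_j .$$
Absorbing the constant into the first singleton term, we can write this as $h^y(S_x)$ with $|h_j^y|\le2$. Define a plan by $\alpha_j^y=2h_j^y+4$ and $\alpha_{u_0}^y=\alpha_r^y=2R$. Then
$$\tfrac12\alpha^y(S_x)=(1-x\cdot y)^2+2|\mathcal I| .$$
By Lemma EC.2, condition (EC.10) holds in every scenario, so $f(\alpha^y)=0$.

For finite $\Gamma$, (2) gives $\{\alpha:\hat f(\alpha)\le0\}=\{\alpha:f(\alpha)=0\}$. Every scenario has positive probability, so (EC.9) shows that
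$$\lambda_x(\alpha)=\tfrac12\alpha(S_x)-2|\mathcal I|+1$$
is nonnegative on this set. We have $\lambda_x(\alpha^y)=(1-x\cdot y)^2+1$. Lemma EC.1 and Fact 1 now give size $2^{\Omega(k)}=2^{\Omega(\sqrt n)}$.

**Step 5. Proving NP-hardness.** Given a subset-sum instance $(w,b)$ with $1\le b\le\bar w$, build the network with $L=5$. Take $\alpha_{u_0}=\alpha_r=2R$ and $\alpha_1=\dots=\alpha_d=0$. By (EC.9) and (EC.10), a scenario has positive shedding exactly when $w(S)=b$. Hence $f(\alpha)>0$ exactly when the instance has a solution. ∎
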